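# A SHORT PROOF OF LOCAL STABILITY FOR ADAMULT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem on the dual optimizer ADAMULT: with enough damping, small enough step sizes and a low enough multiplier floor, it has a locally stable fixed point near every regular local constrained minimizer. The existing proof analyzes a continuous-time limit of a modified algorithm and returns to ADAMULT through two eigenvalue perturbation arguments. Ours works directly with ADAMULT, at positive step sizes and with the floor in place. An unstable eigenvalue would have to satisfy one scalar identity, and taking real parts shows that it cannot. Beyond elementary calculus and linear algebra, we use only the implicit function theorem. The argument retains the original assumptions and damping threshold, and also gives an explicit step-size bound that cannot be improved.

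## 1 INTRODUCTION

Lagrangian methods train a constrained model by alternating updates of its parameters and of a set of multipliers (Arrow et al., 1958). On non-convex problems, these updates can move away from a solution unless the multipliers are damped. ADAMULT (Anonymous, 2027) damps them by extrapolating in logarithmic coordinates. Its main guarantee, Proposition 2 of that paper, is that this stabilizes every regular solution, up to a small shift caused by a floor on the multipliers.

That guarantee is proved indirectly. The algorithm is first modified to hold the inactive multipliers at zero. Both step sizes are then sent to zero at a fixed ratio, and the limiting matrix is transformed to fit a spectral theorem for saddle-point matrices. Two perturbation arguments restore the step sizes and the floor.

We ask whether stability can be read off the algorithm as it stands. It can, using one fact about complex numbers:

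$$
\operatorname{Re}\frac{1}{1-\sigma}=\frac12-\frac{|\sigma|^2-1}{2|1-\sigma|^2}\le\frac12
\qquad\text{for } |\sigma|\ge1,\ \sigma\ne1. \tag{1}
$$

**Contributions.**

1. We prove the full stability theorem without a modified algorithm, a continuous-time limit, a root-location criterion or eigenvalue perturbation (Proposition 1 in §3.1). The proof, in Appendix A.2, has no auxiliary lemmas.
2. We obtain an explicit stability condition, under which the two step sizes and the floor can be chosen independently. Its step-size bound is necessary as well (Proposition 2 in §3.2).

**Related work.** The theorem, and the only earlier proof of it that we know, are due to Anonymous (2027). We reuse their observation that the floor locally resets the inactive log-states. Their small-step strategy is classical (Bertsekas, 2016, Prop. 5.4.2) and also appears in Mescheder et al. (2017) and Zhao (2026). Ramirez and Lacoste-Julien (2026) prove the analogous theorem for additive multiplier updates.

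Closest to our argument are analyses of inexact Uzawa methods for linear systems. From them we take the idea of eliminating the dual part of an eigenvector and testing against its primal part. Bai and Wang (2008) do so to obtain a quadratic, to which they apply a root criterion. Other analyses symmetrize the iteration matrix (Zulehner, 2002; Chen and Wu, 2017) or, for alternating descent–ascent, treat real and non-real eigenvalues separately (Zhang et al., 2022). We use Eq. (1) in place of these steps.

Equation (1) is itself familiar in control: a discrete integrator becomes passive after adding half a step of feedthrough (see Moalemi and Forbes, 2024, for this device in gradient descent). Applying the implicit function theorem to the optimality conditions is standard sensitivity analysis (Fiacco, 1976). The damping threshold comes from the lemma of Finsler (1937), whose usual compactness proof we include. Our contribution is to combine these ideas into a direct proof.

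## 2 BACKGROUND

Let $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_n)$ be twice continuously differentiable on $\mathbb R^d$. The problem is

$$
\min_\theta f(\theta)\quad\text{s.t.}\quad g(\theta)\le0,\quad h(\theta)=0, \tag{2}
$$

and its Lagrangian is $\mathcal L(\theta,\lambda,\mu)=f(\theta)+\lambda^\top g(\theta)+\mu^\top h(\theta)$.

We take ADAMULT exactly as in the original stability theorem (Anonymous, 2027, §3.1). The primal optimizer is gradient descent, the RMS scales are constants $a_i,b_j>0$, and the bound $z_{\max}$ is infinite. The clip radius $c>0$ and the floor $z_{\min}$ are retained.

To treat all constraints at once, give each constraint $k$ a normalized value $q_k$, a readout $\varphi_k$ and a lower bound $\ell_k$:

$$
(q_k,\varphi_k,\ell_k)=
\begin{cases}
(g_i/a_i,\ \exp,\ z_{\min}) & \text{for the inequality } g_i,\\
(h_j/b_j,\ \sinh,\ -\infty) & \text{for the equality } h_j.
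\end{cases}
$$

Let $y\in\mathbb R^{m+n}$ collect the log-states, and put $\bar q_k=\operatorname{clip}(q_k(\theta),-c,c)$. With primal step size $\eta>0$, dual step size $r>0$ and damping $p\ge0$, one iteration $F(\theta,y)=(\theta^+,y^+)$ is

$$
\begin{aligned}
y_k^+&=\max\{y_k+r\bar q_k,\ \ell_k\},\qquad
\tilde y_k=\max\{y_k^++p\bar q_k,\ \ell_k\},\\
\theta^+&=\theta-\eta\Big(\nabla f(\theta)+\sum_k\varphi_k(\tilde y_k)\nabla q_k(\theta)\Big).
\end{aligned} \tag{3}
$$

The multiplier returned for constraint $k$ is $\varphi_k(\tilde y_k)$ divided by its scale $a_i$ or $b_j$. The last line is therefore a gradient step on $\mathcal L$.

## 3 LOCAL STABILITY OF ADAMULT

### 3.1 STABILITY

**Setting.** Let $\theta^\star$ be a regular local constrained minimizer with multipliers $(\lambda^\star,\mu^\star)$ (Definition 1 in Appendix A.1). Let $\mathcal B$ index its *binding* constraints, meaning the equalities and the active inequalities, and let $\mathcal I$ index the inactive inequalities. At a fixed point $(\theta^\circ,y^\circ)$ with returned multipliers $(\lambda^\circ,\mu^\circ)$, write

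$$
H=\nabla_\theta^2\mathcal L(\theta^\circ,\lambda^\circ,\mu^\circ),\quad
N=Dq_{\mathcal B}(\theta^\circ),\quad
\Phi=\operatorname{diag}\big(\varphi_k'(y_k^\circ)\big)_{k\in\mathcal B},\quad
M=N^\top\Phi N. \tag{4}
$$

Both readouts have positive derivative, so $\Phi\succ0$ and $M\succeq0$.

**Proposition 1** (Local stability of ADAMULT)**.** *For every sufficiently negative $z_{\min}$ there is a state $s^\circ=(\theta^\circ,y^\circ)$, independent of $\eta$, $r$ and $p$, with the following properties.*

*(i) The state $s^\circ$ is a fixed point of $F$, and $F$ is continuously differentiable near it. Its inactive multipliers equal $e^{z_{\min}}/a_i$, and $(\theta^\circ,\lambda^\circ,\mu^\circ)\to(\theta^\star,\lambda^\star,\mu^\star)$ as $z_{\min}\to-\infty$.*

*(ii) It is locally stable (Definition 2 in Appendix A.1) whenever*

$$
H+\big(p-\tfrac r2\big)M\succ0
\qquad\text{and}\qquad
\eta\Big(H+\big(p+\tfrac r2\big)M\Big)\prec2I. \tag{5}
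$$

*(iii) There is a finite $\bar p\ge0$ such that, for each $p>\bar p$, some $\varepsilon>0$ makes Eq. (5) hold for all $\eta,\ r,\ e^{z_{\min}}\in(0,\varepsilon)$.*

*Proof.* See Appendix A.2.

Together, the three parts give Proposition 2 of Anonymous (2027), and our $\bar p$ is the threshold defined in their proof. That proof fixes the ratio $r/\eta$, then chooses $\eta$, and only then chooses the floor. Part (iii) covers every such ratio and removes the need for an order of choices.

**Why is the proof shorter?** Any eigenvalue $\sigma$ of the Jacobian with $|\sigma|\ge1$ must satisfy

$$
1=\frac{\alpha}{\sigma}+\frac{\beta}{1-\sigma} \tag{6}
$$

for two Rayleigh quotients $\alpha\in\mathbb R$ and $\beta\ge0$. By Eq. (1), the right-hand side has real part at most $|\alpha|+\beta/2$, which Eq. (5) keeps below one. This reasoning applies at the actual fixed point and step sizes, so no spectral information has to be transferred from another system (Table 1).

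Table 1: **Steps of the original proof and their counterparts here.** Lemma numbers refer to Anonymous (2027).

| Original proof | This proof |
|---|---|
| Modified algorithm and its fixed point (Lemma 3) | Not needed |
| Product of block Jacobians (Lemma 4) | Two eigenvector equations |
| Similarity transform and the spectral theorem of Benzi et al. (2005) | Real part of Eq. (6) |
| Return to positive step sizes (Lemma 5) | Not needed |
| Continuity of the spectral radius in the floor | Not needed |
| Implicit function theorem for the update map | Applied to the optimality conditions |
| Local behavior of the clips | Same observation |
| Finsler's lemma, cited | Proved in place |

### 3.2 SHARPNESS OF THE STEP-SIZE BOUND

The short argument loses nothing in the primal step size. The next result is not needed for Proposition 1.

**Proposition 2** (The step-size bound is necessary)**.** *If the second inequality in Eq. (5) fails, then $s^\circ$ is not locally stable. Proof.* See Appendix A.3.

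The first inequality in Eq. (5) is not necessary. For example, the two-dimensional problem of Anonymous (2027, Proposition 6) has $H=\operatorname{diag}(-\kappa,1)$ and $M=\operatorname{diag}(A^{-2},0)$. Our second inequality reproduces their exact bounds $\eta<2$ and $\eta\big((r+2p)/A^2-2\kappa\big)<4$. Our first asks for $p>\kappa A^2+r/2$, where $p>\kappa A^2$ is enough. This margin vanishes with $r$, so it does not affect $\bar p$.

## 4 CONCLUSION

Local stability of ADAMULT follows from solving its fixed-point equations and taking the real part of one scalar identity. This proves the original theorem and makes its step-size requirement explicit. Like the original, the result is local and assumes constant RMS scales and a plain gradient step. It does not show that the default hyperparameters satisfy Eq. (5) on any given task.

## APPENDIX

## A PROOFS

### A.1 DEFINITIONS AND ASSUMPTIONS

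Both definitions agree with those of Anonymous (2027).

**Definition 1** (Regular local constrained minimizer)**.** A feasible point $\theta^\star$ of Eq. (2), with multipliers $(\lambda^\star,\mu^\star)$, is a *regular local constrained minimizer* if it satisfies:

- *stationarity*: $\nabla_\theta\mathcal L(\theta^\star,\lambda^\star,\mu^\star)=0$;
- *strict complementarity*: $\lambda_i^\star>0$ if $g_i(\theta^\star)=0$, and $\lambda_i^\star=0$ otherwise;
- *LICQ*: the gradients of the binding constraints at $\theta^\star$ are linearly independent;
- *SOSC*: $x^\top\nabla_\theta^2\mathcal L(\theta^\star,\lambda^\star,\mu^\star)\,x>0$ for every nonzero $x$ orthogonal to those gradients.

**Definition 2** (Locally stable fixed point)**.** A fixed point of $F$ is *locally stable* if $F$ is $C^1$ near it and every eigenvalue of the Jacobian there has modulus below one.

We use the implicit function theorem in its usual form. If $\Psi(s,\xi)$ is $C^1$, $\Psi(s_0,0)=0$ and $D_s\Psi(s_0,0)$ is invertible, then $\Psi(s,\xi)=0$ has a continuous solution $s(\xi)$ for $\xi$ near $0$, with $s(0)=s_0$.

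### A.2 LOCAL STABILITY OF ADAMULT (PROPOSITION 1)

**Proof idea.** The floor adds a small multiple of the inactive constraints to the objective. We solve the resulting optimality conditions, write down the iteration near that solution, and rule out an unstable eigenvector.

*Proof of Proposition 1.*

**Fixed point.** For $v\in\mathbb R^{\mathcal B}$ and $\xi\in\mathbb R$, define the $C^1$ map

$$
G(\theta,v,\xi)=\nabla f(\theta)+\sum_{k\in\mathcal B}\varphi_k(v_k)\nabla q_k(\theta)+\xi\sum_{k\in\mathcal I}\nabla q_k(\theta).
$$

Choose $v^\star$ so that each $\varphi_k(v_k^\star)$ is the corresponding $a_i\lambda_i^\star$ or $b_j\mu_j^\star$. This is possible because the active $\lambda_i^\star$ are positive and $\sinh$ is onto. Then $(\theta^\star,v^\star)$ solves the system $G=0$, $q_{\mathcal B}=0$ at $\xi=0$. The derivative of this square system in $(\theta,v)$ is

$$
K(x,u)=(Hx+N^\top\Phi u,\ Nx),
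$$

where $H=D_\theta G$, $N=Dq_{\mathcal B}$ and $\Phi=\operatorname{diag}(\varphi_k'(v_k))$.

At $(\theta^\star,v^\star,0)$, the map $K$ is invertible. Indeed, $K(x,u)=0$ gives $Nx=0$ and $x^\top Hx=-(Nx)^\top\Phi u=0$. Hence $x=0$ by SOSC, and then $u=0$ by LICQ.

The implicit function theorem now gives solutions $(\theta^\circ,v^\circ)$ that tend to $(\theta^\star,v^\star)$ as $\xi\to0$. Take $\xi=e^{z_{\min}}$. For all sufficiently negative $z_{\min}$, the map $K$ is still invertible at this solution, $q_k(\theta^\circ)<0$ for $k\in\mathcal I$, and $v_k^\circ>\ell_k$ for $k\in\mathcal B$. Define $s^\circ$ by $y_{\mathcal B}^\circ=v^\circ$ and $y_{\mathcal I}^\circ=z_{\min}\mathbf 1$.

**The iteration nearby.** For $k\in\mathcal B$ we have $q_k(\theta^\circ)=0$ and $y_k^\circ>\ell_k$, so neither the clip nor the lower bound acts near $s^\circ$. For $k\in\mathcal I$, the strict inequalities $\bar q_k<0$ and $y_k+r\bar q_k<z_{\min}$ hold at $s^\circ$, hence nearby, and they give $y_k^+=\tilde y_k=z_{\min}$. Near $s^\circ$, Eq. (3) is therefore

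$$
y_{\mathcal I}^+=z_{\min}\mathbf 1,\qquad
y_{\mathcal B}^+=y_{\mathcal B}+r\,q_{\mathcal B}(\theta),\qquad
\theta^+=\theta-\eta\,G\big(\theta,\ y_{\mathcal B}^++p\,q_{\mathcal B}(\theta),\ \xi\big). \tag{7}
$$

This map is $C^1$ and fixes $s^\circ$. At $s^\circ$ we have $\tilde y=y^\circ$, so the returned multipliers have the stated values and limits, and $H,N,\Phi$ agree with Eq. (4). This proves (i).

**Stability.** Assume Eq. (5), and suppose the Jacobian at $s^\circ$ has an eigenvalue $\sigma\in\mathbb C$ with $|\sigma|\ge1$. Since $y_{\mathcal I}^+$ is constant, the $y_{\mathcal I}$-part of an eigenvector is zero. By Eq. (7), its remaining part $(x,u)\ne0$ satisfies

$$
\sigma u=u+rNx,\qquad
\sigma x=x-\eta\big(Hx+N^\top\Phi(\sigma u+pNx)\big). \tag{8}
$$

If $\sigma=1$, these equations give $K(x,u)=0$, which is impossible. Hence $u=rNx/(\sigma-1)$. In particular $x\ne0$, and we normalize $\|x\|=1$.

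Substitute this $u$ into the second equation and multiply on the left by $x^\dagger/\sigma$, where $\dagger$ is the conjugate transpose:

$$
1=\frac{\alpha}{\sigma}+\frac{\beta}{1-\sigma},\qquad
\alpha=1-\eta\,x^\dagger(H+pM)x\in\mathbb R,\qquad
\beta=\eta r\,x^\dagger Mx\ge0.
$$

Taking real parts and using Eq. (1) gives $1\le|\alpha|+\beta/2$. But the two inequalities of Eq. (5), tested on $x$, say that $\alpha+\beta/2<1$ and $-\alpha+\beta/2<1$. This contradiction proves (ii).

**Damping threshold.** Let $H_\star,M_\star$ be the values of $H,M$ at $\xi=0$. For $p\ge0$, the compact sets

$$
S_p=\{x\in\mathbb R^d:\ \|x\|=1,\ x^\top(H_\star+pM_\star)x\le0\}
$$

shrink as $p$ grows. A point in all of them would satisfy $x^\top H_\star x\le0$ and $x^\top M_\star x=0$. The latter makes $x$ orthogonal to the binding gradients, contradicting SOSC. By compactness some $S_p$ is empty, so $\bar p=\inf\{p\ge0:S_p=\emptyset\}$ is finite.

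For $p>\bar p$ we have $H_\star+pM_\star\succ0$, so both strict inequalities in Eq. (5) hold at $(\eta,r,\xi)=(0,0,0)$. Since $H$ and $M$ depend only on $\xi$, and do so continuously, the inequalities hold throughout a neighborhood of that point. This proves (iii). ∎

### A.3 SHARPNESS OF THE STEP-SIZE BOUND (PROPOSITION 2)

*Proof of Proposition 2.* For real $\sigma\le-1$, consider the symmetric matrix

$$
T(\sigma)=I-\frac{I-\eta(H+pM)}{\sigma}-\frac{\eta rM}{1-\sigma}.
$$

It tends to $I$ as $\sigma\to-\infty$. By assumption, $T(-1)=2I-\eta\big(H+(p+\tfrac r2)M\big)$ is not positive definite. The smallest eigenvalue of $T(\sigma)$ is continuous in $\sigma$, so it vanishes at some $\sigma\le-1$.

Take $x\ne0$ with $T(\sigma)x=0$ and set $u=rNx/(\sigma-1)$. Then $(x,u)$ solves Eq. (8). With a zero $y_{\mathcal I}$-part, it is an eigenvector of the Jacobian whose eigenvalue has modulus at least one. ∎
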